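# Only Linear Sliding Surfaces Make Static One-Hop Relative Feedback Resilient to Connectivity-Preserving DoS Attacks at Every Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which static one-hop protocols withstand denial-of-service (DoS) attacks that never disconnect the network. The agents are scalar integrator chains of order $n\ge2$ with bounded disturbances. Each applies the same time-invariant, locally bounded, almost everywhere continuous function to its averaged relative state. The attacker removes links from a complete digraph, switches at any finite rate, and always leaves the graph strongly connected. We prove that consensus is locally asymptotically stable, with stability and disturbance margins independent of the number of agents, if and only if the protocol is locally a relay across a hyperplane with Hurwitz sliding dynamics. Every protocol in the class that stabilizes two agents in a bounded time fails severely. In all sufficiently large networks, an attack and arbitrarily small disturbances turn an arbitrarily small disagreement into a permanent split of any prescribed width. For the standard terminal and twisting controllers, no disturbance is needed. A relay on a time-scaled hyperplane escapes this obstruction and achieves semi-global predefined-time consensus with gains independent of the network.

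## I. Introduction

A team that must agree before a scheduled maneuver needs a protocol that remains reliable when links are jammed. Gopikannan, Kumar and Sinha [1] obtained predefined-time leaderless consensus of disturbed second-order agents under DoS attacks that disable all links together. Their gains depend on the graph, and their sliding variable is linear in the disagreement, with a time-varying slope. A selective jammer can instead keep the network connected and choose which links survive [2]. The designer then has no fixed graph for which to tune the protocol.

Two families of designs offer exact convergence in finite time. Time-scaling designs, such as [1], [3], combine linear error variables with gains that become singular at the deadline. Autonomous designs avoid the clock through a nonlinear feedback geometry, as in twisting, terminal and fixed-time sliding-mode control [4]–[6]. For first-order agents, autonomous designs work well on networks. Signum protocols give finite-time consensus [7], [8], general sign-preserving nonlinearities are well understood [9], and switching digraphs can be accommodated [10].

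At higher orders, switching digraphs can be handled with absolute state measurements [11], and compositional designs draw on information from several hops [12]. Relative feedback with a limited range has known restrictions. Tegling, Bamieh and Sandberg [13] showed that linear protocols with fixed gains lose stability in certain growing families of graphs. Farnam and Sarlette [14] ruled out string stability for a broad class of nonlinear sampled controllers on chains. Their argument uses the finite speed at which information propagates, and they note that it breaks down as the sampling period tends to zero. Neither result covers continuous-time sliding modes.

To our knowledge, no earlier work characterizes the nonlinear protocols that tolerate switching in networks of every size. The difficulty is that a discontinuous protocol can exert a full-size correction at an arbitrarily small disagreement. There is no linearization to examine, and some discontinuous protocols do succeed.

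We obtain this characterization for identical static protocols acting on the averaged one-hop relative state, at every order $n\ge2$. Our contributions are as follows. First, a protocol has stability and disturbance margins independent of the network size exactly when it is locally a relay across a Hurwitz hyperplane (Theorem 1). Second, every protocol that stabilizes a pair of agents in a bounded time admits a permanent split of large networks under arbitrarily small disturbances (Theorem 2). For terminal and twisting controllers, jamming alone suffices (Corollary 1). Third, the resilient protocols cannot converge globally at all sizes (Theorem 3), while time scaling gives them a predefined convergence time semi-globally (Theorem 4). The attacks start from a complete digraph and may switch rapidly.

The converse results are the new part. The sufficiency proofs combine the max–min argument for first-order protocols [7]–[10] with the reduction through a stable filter used in [11].

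## II. Background and Problem Formulation

Consider $N\ge2$ agents $x_i^{(n)}=u_i+d_i$, where $x_i\in\mathbb R$, $n\ge2$, and the measurable disturbances satisfy $|d_i|\le\bar d$. Known nonlinear terms can first be cancelled, as in [1]. With $y_i=(x_i,\dot x_i,\dots,x_i^{(n-1)})^\top$, we write

$$\dot y_i=Ay_i+b(u_i+d_i),\tag{1}$$

where $A$ is the upper shift matrix and $b=(0,\dots,0,1)^\top$. A *trajectory with input $w$* is a solution of $\dot p=Ap+bw$. Norms are Euclidean, and the disagreement is

$$D(t)=\max_{i,j}|y_i(t)-y_j(t)|.$$

The nominal communication graph is complete. A DoS attack disables some directed links and leaves a digraph $\mathcal G(t)$, in which agent $i$ hears the set $\mathcal N_i(t)$.

**Assumption 1.** $\mathcal G(t)$ is strongly connected for every $t$ and changes finitely often on each bounded interval.

All agents apply the same protocol,

$$u_i=\phi(z_i),\qquad z_i=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}(y_j-y_i).\tag{2}$$

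**Assumption 2.** The function $\phi:\mathbb R^n\to\mathbb R$ is locally bounded, and its set $\mathcal C$ of continuity points has full measure.

Both assumptions hold throughout. No symmetry, monotonicity or homogeneity is required of $\phi$.

Solutions are understood in the sense of Filippov [15]. They exist locally and can be continued while $D$ is bounded, since $|z_i|\le D$. For almost every $t$, the input $u_i(t)$ lies between the essential infimum and supremum of $\phi$ on any neighborhood of $z_i(t)$.

**Definition 1.** The protocol is *resilient* if there is $\bar d>0$ with the following property. For each $\rho>0$ there is $\delta>0$ such that, for all $N$, all attacks and all disturbances bounded by $\bar d$, every solution with $D(0)\le\delta$ satisfies $D(t)\le\rho$ for all $t\ge0$ and $D(t)\to0$.

Resilience is a local requirement and prescribes no convergence rate.

**Definition 2.** The protocol is a *linear relay* if there are $\nu\in\mathbb R^n$ with $\nu_n=1$, $c\in\mathbb R$, and $g,\rho_0>0$ such that

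$$(\phi(z)-c)\operatorname{sign}(\nu^\top z)\ge g\quad\text{for almost all }|z|<\rho_0.\tag{3}$$

It is a *Hurwitz linear relay* if, in addition, all roots of $P_\nu(\lambda)=\sum_{j=1}^n\nu_j\lambda^{j-1}$ have negative real parts.

For $n=2$, a Hurwitz linear relay switches across a line $v+\gamma x=0$ with $\gamma>0$, where $x$ and $v$ denote relative position and velocity.

**Definition 3.** A solution on $[0,\infty)$ is *$R$-split* if the agents can be divided into two nonempty groups such that $x_i(t)-x_j(t)\ge R$ for every $i$ in the first group, every $j$ in the second, and all sufficiently large $t$.

**Problem.** Find all resilient protocols, and decide whether any of them reaches consensus in a predefined time.

## III. Main Results

**Theorem 1.** *Consider (1)–(2) under Assumptions 1 and 2.*

*(a) The protocol is resilient if and only if it is a Hurwitz linear relay. In that case, for each $\bar d<g$ there are $\delta,C,\lambda>0$, independent of $N$ and of the attack, such that $D(0)\le\delta$ implies $D(t)\le Ce^{-\lambda t}D(0)$.*

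*(b) Suppose that the protocol is not a linear relay, and let $\delta,\bar d,R>0$. For all sufficiently large $N$, there are an attack, disturbances bounded by $\bar d$, and a solution with $D(0)\le\delta$ and $\sup_tD(t)\ge R$.*

A linear relay ranks all agents by the single number $\nu^\top y_i$, so the highest agent is always pushed down. A curved switching surface need not define a ranking. For example, $\operatorname{sign}(v+|x|^{1/2}\operatorname{sign}x)$ is positive at each of the relative states $(1,-0.9)$, $(1,-0.9)$ and $(-2,1.8)$, which sum to zero. Three agents in a ring can therefore all accelerate in the same direction.

The proof constructs formations in which the attacker can hold every agent on course by choosing whom it hears. For $y\in K\subset\mathbb R^n$, let $\overline\phi_K(y)$ and $\underline\phi_K(y)$ be the supremum and infimum of $\phi$ on $(K-y)\cap\mathcal C$.

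**Definition 4.** Let $\Theta$ be a compact metric space, and let $J$ be $[0,T]$ or $\mathbb R/T\mathbb Z$. A *cloud with defect $\varepsilon\in\mathbb R$* is a family of trajectories $p(\theta,\cdot)$ with inputs $w(\theta,\cdot)$, both continuous on $\Theta\times J$, such that for some constant $c$,

$$\underline\phi_{K(t)}(p(\theta,t))-\varepsilon<c+w(\theta,t)<\overline\phi_{K(t)}(p(\theta,t))+\varepsilon\tag{4}$$

on $\Theta\times J$, where $K(t)=p(\Theta,t)$. Its *size* is the diameter of $K(0)$. It is *periodic* if $J=\mathbb R/T\mathbb Z$.

A cloud may have infinitely many members and obeys no connectivity constraint. The first lemma realizes it in a finite, strongly connected network.

**Lemma 1.** *Let $\bar d\ge0$, $\varepsilon<\bar d$ and $R>0$.*

*(i) There is $T_1=T_1(n,\bar d-\varepsilon,R)$ with the following property. Given a cloud on $[0,T_1]$ with defect $\varepsilon$ and size at most $\delta$, for all large $N$ there are an attack, disturbances bounded by $\bar d$, and a solution with $D(0)\le\delta$ and $D(T_1)\ge R$.*

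*(ii) Given a periodic cloud with the same defect and size, for all large $N$ there are an attack, disturbances bounded by $\bar d$, and an $R$-split solution with $D(0)\le\delta$.*

*Proof.* Put $\mu=(\bar d-\varepsilon)/3$. By slowing down a smooth transition, choose a trajectory $\chi$ with $\chi(0)=0$, input $|w_\chi|\le\mu$, and $\chi(t)=(R+1,0,\dots,0)^\top$ for $t\ge T_1$. This defines $T_1$.

*Finite reduction.* By (4), each $(\theta,t)$ has partners $\theta^\pm$ such that $f^\pm=p(\theta^\pm,t)-p(\theta,t)$ lies in $\mathcal C$ and $\pm(\phi(f^\pm)-c-w(\theta,t))>-\varepsilon$. By continuity, the same partners serve a neighborhood of $(\theta,t)$, with some tolerance in the measurement and in time. Compactness gives a single $r_0>0$ for which partners can always be chosen with

$$\pm(\phi(z)-c-w(\theta,t'))>-\varepsilon\quad\text{whenever }|z-f^\pm|\le r_0,\ |t'-t|\le r_0.\tag{5}$$

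Choose a finite set $\Theta_0\subset\Theta$ such that every trajectory of the cloud is uniformly within $r_0/4$ of one indexed by $\Theta_0$. Replace each partner by such an approximation. Then $p(\theta^\pm,t)-p(\theta,t)$ is within $r_0/4$ of $f^\pm$.

*References.* For an integer $m$ chosen below and any $N\ge2m|\Theta_0|$, give each agent a label

$$(\iota_i,\theta_i,k_i)\in\{0,1\}\times\Theta_0\times\mathbb Z_m,$$

using every label at least once. Let $y_c$ be a trajectory with constant input $c$, and set

$$\bar y_i(t)=y_c(t)+\iota_i\chi(t)+p(\theta_i,t),\qquad e_i=y_i-\bar y_i.$$

Start with $e_i(0)=0$, so that $D(0)\le\delta$. Fix $\kappa$ with $\kappa_n=1$ and $P_\kappa$ Hurwitz, and put $\sigma_i=\kappa^\top e_i$. There is $C_0=C_0(\kappa)$ such that $|e_i(t)|\le C_0\max_{[0,t]}|\sigma_i|$. Moreover,

$$\dot\sigma_i=\kappa^\top Ae_i+u_i-c-w(\theta_i,t)-\iota_iw_\chi+d_i.\tag{6}$$

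Choose $0<\rho\le\min\{r_0/8,1/2\}$ with $|A^\top\kappa|\rho\le\mu$. While all $|e_i|\le\rho$, the disagreement is bounded. Hence $|\dot\sigma_i|\le L$ for some $L\ge\mu$ that does not depend on $m$, $N$ or the graph. Take $m\ge1+L/\mu$. Then take $0<\tau\le r_0$ such that $3C_0L\tau<\rho$ and no $p(\theta,\cdot)$ moves more than $r_0/8$ in time $\tau$.

*The attack.* During the slot $[\ell\tau,(\ell+1)\tau)$, assign agent $i$ the level $(k_i+\ell)\bmod m$.

- One agent of level zero, the hub, hears everybody. The other agents of level zero hear only the hub. These agents receive no disturbance.
- For an agent $i$ of positive level, select the sign $+$ if $\sigma_i(\ell\tau)\le0$ and the sign $-$ otherwise. This agent hears only one agent with label $(\iota_i,\theta^\pm,k_i-1)$, where $\theta^\pm$ is the selected partner of $(\theta_i,\ell\tau)$. Its disturbance is $\pm\bar d$.

Information passes from the hub to each level in turn, and from every agent to the hub. The graph is therefore strongly connected.

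*Tracking.* Follow a solution, slot by slot, up to the first time that some $|e_i|$ equals $\rho$. An agent of positive level has $|z_i-f^\pm|\le r_0/4+r_0/4+2\rho<r_0$. By (5) and (6),

$$\pm\dot\sigma_i\ge-\mu-\varepsilon-\mu+\bar d=\mu.$$

Thus $a_\ell=|\sigma_i(\ell\tau)|$ satisfies

$$a_{\ell+1}\le\begin{cases}\max\{a_\ell-\mu\tau,\,L\tau\}&\text{at positive level},\\ a_\ell+L\tau&\text{at level zero}.\end{cases}$$

Level zero occurs once in every $m$ slots, $a_0=0$, and $(m-1)\mu\ge L$. By induction, $a_\ell\le L\tau$ at the start of each level-zero slot, and $a_\ell\le2L\tau$ always. Hence $|e_i|\le3C_0L\tau<\rho$, and the first exit never occurs.

Agents with equal $\theta_i$ and different $\iota_i$ are at least $R$ apart at time $T_1$, which proves (i). For a periodic cloud the construction continues forever. Applying it with $R+2\max|p|$ in place of $R$ proves (ii). ∎

The next lemma shows that, near the origin, any protocol can restrict the attacker in at most one pair of opposite directions. For a unit vector $q$, let $I(q)$ be the smallest closed interval containing all limits of $\phi(z_k)$ along sequences such that

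$$z_k\in\mathcal C\setminus\{0\},\qquad z_k\to0,\qquad z_k/|z_k|\to\hat z,\qquad q^\top\hat z<0.$$

**Lemma 2.** *There are a unit vector $\nu$, a constant $c$, and $g\ge0$ with the following properties.*

*(i) If $g>0$, then $\max I(\nu)=c-g$ and $\min I(-\nu)=c+g$.*

*(ii) Let $y\in E\subset K$, where $E$ is a solid ellipsoid. Call the maximizer and minimizer of $\nu^\top y$ on $E$ its top and bottom. Then $\overline\phi_K(y)\ge c+g$ unless $y$ is the top, where $\overline\phi_K(y)\ge c-g$. Likewise, $\underline\phi_K(y)\le c-g$ unless $y$ is the bottom, where $\underline\phi_K(y)\le c+g$.*

*Proof.* Since $\mathcal C$ is dense and $\phi$ is locally bounded, every direction $\hat z$ carries at least one limit, and each $I(q)$ is nonempty and compact. Two open half-spaces that are not opposite share a direction. Therefore $I(q)\cap I(q')\ne\emptyset$ whenever $q'\ne-q$.

If opposite intervals also always meet, then all the intervals have a common point $c$, by Helly's theorem on the line. Take $g=0$ and any $\nu$. Otherwise choose $\nu$ such that $I(\nu)$ lies strictly to the left of $I(-\nu)$, and define $c$ and $g$ by (i). Every other interval meets both of these. In either case,

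$$c-g\in I(\nu),\qquad c+g\in I(-\nu),\qquad[c-g,c+g]\subset I(q)\ \text{ for }q\ne\pm\nu.$$

If $y\in\partial E$ has outward normal $q$, the sequences defining $I(q)$ eventually satisfy $y+z_k\in E$. Hence $I(q)\subset[\underline\phi_K(y),\overline\phi_K(y)]$. At an interior point this holds for every $q$. This proves (ii). ∎

Fix $\nu,c,g$ as in Lemma 2. We deal with the top and bottom by sweeping a small ellipsoid along periodic trajectories.

Let $\xi,\zeta$ be smooth $T$-periodic trajectories and let $\varepsilon>0$. By pole placement, choose a real vector $k$ such that $F=A+bk^\top$ has distinct eigenvalues in $(2\pi\mathrm i/T)\mathbb Z$. The flow $\exp(Ft)$ is $T$-periodic and preserves the quadratic form $\int_0^T|\exp(Ft)e|^2dt$. Let $E$ be a sublevel ellipsoid of this form on which $|e|\le\varepsilon$ and $|k^\top e|\le\varepsilon$. Consider the trajectories

$$p(t)=\alpha\,(\xi+\beta\zeta)(t+t_0)+\exp(Ft)e,\qquad(\alpha,\beta,t_0,e)\in[0,1]^2\times[0,T]\times E.\tag{7}$$

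At every time they occupy the set $K=\Gamma+E$, where $\Gamma$ consists of all points $\alpha(\xi+\beta\zeta)(t)$.

Say that one can *ascend* from $y_0\in\Gamma$ if $\Gamma$ contains a $C^1$ arc $y(h)$ with $y(0)=y_0$ and $\nu^\top y'(0)>0$. In that case the top of $y_0+E$ is interior to $y(h)+E$ for small $h>0$. Lemma 2 therefore gives, for all $y\in y_0+E$,

$$\overline\phi_K(y)\ge\begin{cases}c+g&\text{if one can ascend from }y_0,\\ c-g&\text{in any case}.\end{cases}\tag{8}$$

The symmetric statement holds for $\underline\phi_K$ and descent.

**Lemma 3.** *Let $\xi$ be a smooth periodic trajectory with input $|w|\le g+\varepsilon$. Suppose that $s=\nu^\top\xi$ takes both signs and that*

$$\dot s(t)=0\ \Longrightarrow\ s(t)\ne0\ \text{ and }\ |w(t)+g\operatorname{sign}s(t)|\le\varepsilon.\tag{9}$$

*Then there is a periodic cloud with defect $3\varepsilon$ and size at most $2\max|\xi|+2\varepsilon$.*

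*Proof.* Use (7) with $\zeta=0$. All inputs have modulus at most $g+2\varepsilon$. One can ascend from the origin because $s$ takes a positive value. From $\alpha\xi(t)$ with $\alpha>0$, one can ascend by varying $t$ if $\dot s(t)\ne0$, by decreasing $\alpha$ if $s(t)<0$, and by increasing $\alpha$ if $s(t)>0$ and $\alpha<1$. In these cases the first line of (8) gives the right inequality of (4).

The remaining case is $\alpha=1$, $\dot s(t)=0$ and $s(t)>0$. There the input is at most $-g+2\varepsilon$ by (9), so the second line of (8) suffices. The left inequality is symmetric. ∎

Let $\nu_{n+1-r}$ be the last nonzero entry of $\nu$, so that $r$ is the relative degree of the output $\nu^\top y$. Call the protocol *repulsive* if $g>0$, $r\le2$ and $\nu_{n+1-r}<0$.

**Lemma 4.** *Suppose that $\phi$ is not a linear relay. If it is not repulsive, there are periodic clouds whose defect and size are both arbitrarily small positive numbers. If it is repulsive, there are clouds with this property on every interval $[0,T]$.*

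*Proof.* Let $\varepsilon>0$. Fix $\omega>0$ with $P_\nu(\mathrm i\omega)\ne0$. Let $\xi_0$ be the sinusoidal trajectory with $\nu^\top\xi_0=a\cos\omega t$, where $a>0$ is so small that its state and input are bounded by $\varepsilon/2$.

*Case 1: $g=0$.* Apply Lemma 3 to $\xi_0$.

*Case 2: $g>0$, $r=2$ and $\nu_{n-1}>0$.* Let $\xi$ be the sinusoidal trajectory with input $-g\cos\Omega t$. Then

$$s(t)=g\operatorname{Re}\big(H(\Omega)e^{\mathrm i\Omega t}\big),\qquad H(\Omega)=-P_\nu(\mathrm i\Omega)/(\mathrm i\Omega)^n.\tag{10}$$

As $\Omega\to\infty$, we have $H(\Omega)=\nu_{n-1}\Omega^{-2}(1+O(1/\Omega))$. Its argument tends to zero, so (9) holds for large $\Omega$. Since $|\xi|=O(1/\Omega)$, Lemma 3 gives the cloud.

*Case 3: $g>0$ and $r\ge3$.* Add to $\xi_0$ the sinusoidal trajectory with input $-g\cos M\omega t$, where $M$ is a large odd integer. This changes the state by $O(M^{-1})$, the output $s$ by $O(M^{-3})$, and $\dot s$ by $O(M^{-2})$. Every zero $t$ of $\dot s$ is therefore within $O(M^{-2})$ of some $j\pi/\omega$ with $j\in\mathbb Z$. At that zero, $\operatorname{sign}s=(-1)^j$ and $\cos M\omega t=(-1)^j+O(M^{-1})$. Thus Lemma 3 applies.

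*Case 4: $g>0$ and $\nu_n>0$.* As $z\to0$ in $\mathcal C$, let $a_+$ be the upper limit of $\phi$ on $\{\nu^\top z<0\}$ and $a_-$ its lower limit on $\{\nu^\top z>0\}$. These limits include approaches tangent to the hyperplane. If $a_+<a_-$, then $\phi$ would be a linear relay, so $a_-\le a_+$. Also $a_+\ge c-g$ and $a_-\le c+g$. We can therefore choose

$$c'\in[a_-,a_+]\cap[c-g,c+g],$$

and there are arbitrarily small $f^\pm\in\mathcal C$ with

$$\nu^\top f^+<0<\nu^\top f^-,\qquad\phi(f^+)>c'-\varepsilon,\qquad\phi(f^-)<c'+\varepsilon.$$

Put $T=2\pi/\omega$. Choose a smooth $T$-periodic trajectory $\zeta$ with

$$\zeta(0)=f^+,\qquad\zeta(T/2)=f^-,\qquad\nu^\top\dot\zeta(0)=\nu^\top\dot\zeta(T/2)=0.$$

Since $\nu_n\ne0$, these conditions prescribe the derivatives of orders $0,\dots,n$ of a scalar function at two points. Hence $\zeta$ can be chosen to depend linearly on $(f^+,f^-)$, and then

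$$|\nu^\top\dot\zeta(t)|\le C(|f^+|+|f^-|)\,|\sin\omega t|.$$

For small $f^\pm$, the state and input of $\zeta$ are bounded by $\varepsilon/2$. Moreover, for every $\beta\in[0,1]$, the only critical points of $\nu^\top(\xi_0+\beta\zeta)$ in a period are a positive maximum at $0$ and a negative minimum at $T/2$.

Use (7) with $\xi=\xi_0$. As in Lemma 3, one can ascend from every point of $\Gamma$ except possibly the points $\xi_0(0)+\beta f^+$. If $\beta>0$, decreasing $\beta$ is an ascent. If $\beta=0$, every $y\in\xi_0(0)+E$ satisfies $y+f^+\in K$. Together with (8), this gives $\overline\phi_K>c'-\varepsilon$ throughout $K$. Symmetrically, $\underline\phi_K<c'+\varepsilon$. All inputs are bounded by $2\varepsilon$, so (4) holds with constant $c'$ and defect $3\varepsilon$. The size is at most $4\varepsilon$.

*Case 5: $\phi$ is repulsive.* Here $\nu_n\le0$. Solve the matrix equation

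$$\dot X=AX-g\,\frac{b\,\nu^\top X}{|X^\top\nu|},\qquad X(0)=\varepsilon I.$$

The second term is bounded, and $\frac{d}{dt}\log\det X=-g\nu_n/|X^\top\nu|\ge0$. Hence $X$ exists and is invertible for all $t\ge0$. The trajectories $X(t)\theta$ with $|\theta|\le1$ fill an ellipsoid. Their inputs lie in $[-g,g]$, and they equal $-g$ at the top and $g$ at the bottom. Lemma 2 gives (4) with defect $\varepsilon$. ∎

*Proof of Theorem 1.* Part (b) follows from Lemmas 1 and 4. It also shows that a resilient protocol is a linear relay.

Now let $\phi$ satisfy (3), with $\nu,c,g$ as in that inequality, and let $\bar d<g$. Put

$$s_i=\nu^\top y_i,\qquad V=\max_is_i-\min_is_i,\qquad h=A^\top\nu.$$

For almost every $t$, the derivative of $\max_is_i$ equals $\dot s_i$ for every maximizing index $i$, and similarly for the minimum.

Suppose that $V>0$ and $D<\rho_0$. By strong connectivity, some maximizer $i$ hears an agent that is not a maximizer. Then $\nu^\top z_i<0$, so $u_i\le c-g$. Likewise, some minimizer has input at least $c+g$. Consequently,

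$$\dot V\le-2(g-\bar d)+\max_{i,j}|h^\top(y_i-y_j)|.$$

As long as $D<\rho_0$ and the last term is at most $g-\bar d$, it follows that

$$V(t)\le\max\{0,\,V(0)-(g-\bar d)t\}.\tag{11}$$

For small $D(0)$, this means that $V\le|\nu|D(0)$ and that $V$ vanishes for $t\ge1$. Each pair of agents satisfies

$$P_\nu(d/dt)(x_i-x_j)=s_i-s_j.\tag{12}$$

If $P_\nu$ is Hurwitz, (12) gives $D(t)\le Ce^{-\lambda t}D(0)$, with $C$ and $\lambda$ depending only on $\nu$. For small $D(0)$ this bound keeps the two conditions for (11) strictly satisfied, so it holds for all $t$.

Suppose instead that $P_\nu$ is not Hurwitz. Take $N=2$ without disturbances. Let $y_2(0)-y_1(0)$ be a small initial state of a solution of $P_\nu(d/dt)x=0$ that does not tend to zero. Resilience would keep $D$ small, so (11) would give $V\equiv0$. By (12), $x_2-x_1$ would then be that solution, which contradicts $D\to0$. ∎

The next theorem concerns the protocols intended for finite-time, fixed-time or predefined-time convergence. Its hypothesis involves only two agents and small initial disagreements.

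**Theorem 2.** *Suppose that, for $N=2$ without disturbances, there is $T_0>0$ with the following property: for each $\rho>0$, all solutions with sufficiently small $D(0)$ satisfy $D\le\rho$ on $[0,T_0]$ and $D(T_0)=0$. Then, for all $\delta,\bar d,R>0$ and all sufficiently large $N$, there are an attack, disturbances bounded by $\bar d$, and an $R$-split solution with $D(0)\le\delta$.*

*Proof.* By Lemmas 1 and 4, it suffices to show that $\phi$ is neither a linear relay nor repulsive. For the pair, put $e=y_2-y_1$, so that $z_1=e$ and $z_2=-e$.

Let $\nu\ne0$ have relative degree $r$, and put $\sigma=\nu^\top e$. Integrating (12) backward from $e(T_0)=0$ gives

$$|e_j(t)|\le C\max_{[0,T_0]}|\sigma|,\qquad1\le j\le n+1-r,\tag{13}$$

where $e_j$ is the $j$th component and $C=C(\nu,T_0)$. Since $n\ge2$, we can choose a small $e(0)\ne0$ with $\sigma(0)=0$. By (13), $\sigma$ is not identically zero on $[0,T_0]$. For a linear relay with normal $\nu$, this contradicts (11).

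Now suppose that $\phi$ is repulsive, and take $\nu,c,g$ from Lemma 2. The function $|\sigma|$ attains a positive maximum at some $t^*\in(0,T_0)$. Exchange the agents if necessary so that $\sigma(t^*)>0$.

If $r=1$, (13) bounds every component of $e(t^*)$. If $r=2$, the equation $\dot\sigma(t^*)=0$ bounds the last component in terms of the others. Thus, near $t^*$, the state $e$ lies in an open cone $\{z:|z|<C'\nu^\top z\}$, where $C'$ depends only on $\nu$ and $T_0$.

By Lemma 2(i), all sufficiently small continuity points in this cone have $\phi\ge c+g/2$. Those in the opposite cone have $\phi\le c-g/2$. For small $\rho$ we obtain $u_2-u_1\le-g$ almost everywhere near $t^*$, and hence

$$\sigma^{(r)}=\nu^\top A^re+\nu_{n+1-r}(u_2-u_1)\ge g|\nu_{n+1-r}|-\rho>0.$$

So $\sigma$ is strictly increasing or strictly convex near an interior maximum, which is impossible. ∎

**Remark 1.** Every agent in the attack, except the hub, has exactly one neighbor. Theorems 1(b) and 2 therefore extend to measurable static protocols that process neighbors individually, with $\phi$ denoting the law for a single neighbor. One only needs the hub's input to be bounded independently of $N$ when $D$ is bounded. Without that bound, as for $u_i=\sum_{j\in\mathcal N_i}\phi(y_j-y_i)$, cut the hub's incoming links. The conclusions then hold for attacks that always leave a directed spanning tree.

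**Remark 2.** The attack switches only at multiples of a time $\tau>0$ that is independent of $N$. It thus obeys a frequency bound of the type in [16], but with constants that depend on the protocol and on $\delta,\bar d,R$. We claim nothing for a preassigned frequency bound or network size, and we do not estimate the smallest vulnerable $N$.

The local character of Definition 1 cannot be removed.

**Theorem 3.** *Let $\phi$ be resilient, and let $\bar d,R>0$. For all sufficiently large $N$, there are an initial state, an attack, and disturbances bounded by $\bar d$ that admit an $R$-split solution.*

*Proof.* By Theorem 1, $\phi$ is a Hurwitz linear relay. In Lemma 2 we may take $\nu$ to be its normalized normal, with $g>0$. The Hurwitz property gives $\nu_1>0$. By Lemmas 1 and 3, it suffices to satisfy the hypotheses of Lemma 3 for arbitrarily small $\varepsilon$, with no restriction on the size of $\xi$.

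For $n=2$, use (10) with $\Omega\to0$, where $H(\Omega)=\nu_1\Omega^{-2}(1+O(\Omega))$.

For $n\ge3$, let $M$ be a large odd integer. The sinusoidal trajectory with output $M^{5/2}\cos(t/M)$ has input $O(M^{5/2-n})=o(1)$. Add the sinusoidal trajectory with input $-g\cos t$, which changes $s$ and $\dot s$ by $O(1)$. Every zero of $\dot s$ is then within $O(M^{-1/2})$ of some $jM\pi$. At that zero, $\operatorname{sign}s=(-1)^j$ and $\cos t=(-1)^j+o(1)$, which gives (9). ∎

A common clock allows the hyperplane to rotate while it continues to rank the agents. Given $t_c>0$, define $\nu(t)$ for $t<t_c$ by the identity

$$\nu(t)^\top(x,\dot x,\dots,x^{(n-1)})^\top=(t_c-t)^n\frac{d^{n-1}}{dt^{n-1}}\frac{x}{(t_c-t)^n}.$$

For $t\ge t_c$, let $\nu(t)$ be a constant vector with $\nu_n=1$ and $P_\nu$ Hurwitz. When $n=2$, the expression above is $\dot x+2x/(t_c-t)$, which has the form of the sliding variable in [1].

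**Theorem 4.** *There is $C=C(n,t_c)$ such that, if $\eta-\bar d>CD(0)$, the protocol $u_i=\eta\operatorname{sign}(\nu(t)^\top z_i)$ gives $D(t)=0$ for all $t\ge t_c$. This holds for every $N$, every attack satisfying Assumption 1, and all disturbances bounded by $\bar d$.*

*Proof.* The derivation of (11) applies on $[0,t_c)$ with $g=\eta$, $\rho_0=\infty$ and $h=\dot\nu+A^\top\nu$. The $l$th entry of $h$ is a constant multiple of $(t_c-t)^{l-n-1}$.

Consider an initial interval on which $|h^\top(y_i-y_j)|\le\eta-\bar d$ for all pairs. For large $C$, (11) gives $V\le|\nu(0)|D(0)$ on this interval, with $V=0$ from $t_c/2$ onward. Write $x_i-x_j=(t_c-t)^nq$. Then

$$q^{(n-1)}=(t_c-t)^{-n}(s_i-s_j),$$

so $q,\dots,q^{(n-1)}$ are $O(D(0))$, with constants depending only on $n$ and $t_c$. The $l$th entry of $y_i-y_j$ is therefore $O\big(D(0)(t_c-t)^{n+1-l}\big)$, and $h^\top(y_i-y_j)=O(D(0))$.

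For large $C$ the assumed inequality remains strict, so the interval extends to $t_c$ and $D(t_c)=0$. Theorem 1(a) keeps $D$ at zero afterward. ∎

## IV. Examples

We give two analytical examples with $n=2$. In both, the cloud has negative defect, so the attacker needs no disturbance.

**Corollary 1.** *Let $\phi$ be one of the following protocols.*

*(i) A terminal controller $\phi(x,v)=\eta\operatorname{sign}(v+\psi(x))+\phi_0(x,v)$, where $\phi_0$ is continuous with $\phi_0(0,0)=0$, and $\psi$ is continuous and odd with*

$$\lim_{x\downarrow0}\frac{\psi(x)}x=\infty,\qquad\limsup_{x\downarrow0}\frac{\psi(x)^2}x<2\eta.$$

*(ii) The twisting controller $\phi(x,v)=k_1\operatorname{sign}x+k_2\operatorname{sign}v$, with $k_1>k_2>0$.*

*Then, for all $\delta,R>0$ and all sufficiently large $N$, some attack admits an $R$-split solution with $D(0)\le\delta$ and $d_i\equiv0$.*

*Proof.* Consider all harmonic motions with frequency $\omega$ and amplitude at most $a/\omega^2$. They fill a fixed ellipse $K$, their inputs are $w=-\omega^2x\in[-a,a]$, and the diameter of $K$ tends to zero as $\omega\to\infty$. We verify (4) with $c=0$ and a negative defect. Lemma 1(ii) with $\bar d=0$ then applies.

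For (i), choose $a<\eta$ with $\limsup_{x\downarrow0}\psi(x)^2/x<2a$. Along every nonvertical ray, $\phi$ tends to $\eta\operatorname{sign}x$ at the origin. Hence $\overline\phi_K\ge\eta$ and $\underline\phi_K\le-\eta$ except possibly at the tips $(\pm a/\omega^2,0)$.

At the right tip, horizontal chords give $\underline\phi_K\le-\eta$. The chord $(-h,\sqrt{2ah-\omega^2h^2})$ has $v+\psi(x)>0$ for small $h>0$, so $\overline\phi_K\ge\eta$ there as well. The left tip is symmetric. The defect can be taken as $(a-\eta)/2<0$.

For (ii), take $a=k_1$. At points with $x>0$, we have $-k_1\le w<0$ and $\underline\phi_K=-k_1-k_2$. Away from the tip, $\overline\phi_K\ge k_1-k_2$. At the tip, $w=-k_1$ and $\overline\phi_K\ge-k_1+k_2$. Points with $x<0$ are symmetric. When $x=0$, we have $w=0$, $\overline\phi_K\ge k_1-k_2$ and $\underline\phi_K\le k_2-k_1$. The defect can be taken as $-\frac12\min\{k_2,k_1-k_2\}<0$. ∎

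Case (i) includes the fixed-time surfaces $\psi(x)=(\beta_1|x|^{p_1}+\beta_2|x|^{p_2})\operatorname{sign}x$ with $1/2<p_1<1<p_2$, for all positive gains. Raising the gains cannot protect these protocols at every network size.

The criterion in Theorem 1 is also sensitive to small changes. The protocol $\operatorname{sign}(v+x)$ is resilient. Both $\operatorname{sign}(v+x+x^3)$ and the boundary-layer approximation $\tanh((v+x)/\epsilon)$ fall under Theorem 1(b), for every $\epsilon>0$. The positive results concern ideal switching and exact measurements.

## V. Conclusions

We classified the identical static protocols of the form (2) that remain locally stable and reject small disturbances, uniformly in the network size, under all connectivity-preserving DoS attacks. At every order $n\ge2$, they are exactly the Hurwitz linear relays. Within this class, bounded-time convergence of even a single pair exposes large networks to a permanent split, and no resilient protocol converges globally at all sizes. A time-scaled linear relay provides semi-global predefined-time consensus with no information about the graph. Open questions include the smallest vulnerable network for a given protocol, the effect of a prescribed dwell time, and the corresponding classifications for dynamic protocols and vector-valued agents.
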